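# Multipath Routing on Few Short Paths: Nearly Tight Bounds for Congestion Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multipath routing scheme should use few paths, and each of them should be short. For a single commodity, either requirement alone allows the congestion to be approximated within a constant factor. We study the two together: a demand must be routed in a directed network over at most $K$ paths, each of length at most $W$. We give a deterministic polynomial-time algorithm that meets both restrictions exactly and, for integer link lengths, approximates the optimal congestion within $O(\min\{\log K,\log\log W\})$. For the hop count metric on $N$ nodes this is $O(\log\log N)$, an exponential improvement over randomized rounding. We also show that, even for the hop count metric, no ratio $o(\log\log N/\log\log\log N)$ is achievable unless NP has quasi-polynomial-time algorithms.

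**Keywords:** Multipath routing, Congestion, Length-bounded flows, Splittable flows, Approximation algorithms.

## 1. Introduction

Splitting traffic among several paths relieves congestion, but every path has to be maintained, and long paths give poor service. Banner and Orda [1] accordingly identified two requirements of multipath routing, namely a bound $W$ on the length of each path and a bound $K$ on the number of paths. They treated the two separately. For the first they gave an approximation scheme. For the second they gave a 2-approximation for a single commodity, a factor also obtained by Baier, Köhler and Skutella [2]. A routing scheme, however, has to meet both requirements at once.

Previous results for the combined problem either relax the length bound or lose a nearly logarithmic factor. Martens and Skutella [3] obtained a factor of 4 with paths of length up to $2W$. More generally, an averaging argument gives a factor of $O(1/\varepsilon)$ with length $(1+\varepsilon)W$. If the bound is kept exactly, randomized rounding [4] gives $O(\log N/\log\log N)$ on $N$ nodes, and the local lemma gives $O(\log W/\log\log W)$ [5]. These two methods ignore the fact that all paths share their endpoints, and for many commodities the former bound is essentially optimal [6]. Common endpoints are not obviously helpful, since length-bounded flows lack the integrality of ordinary flows, and packing disjoint short paths is hard to approximate within polynomial factors [7], [8]. To our knowledge, no better ratio and no super-constant hardness were known for the combined problem.

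### Our Results

All results concern a single commodity in a directed network with positive integer link lengths.

Consider first the case where both restrictions are strict. We give a deterministic polynomial-time algorithm with approximation ratio $O(\min\{\log K,\log\log W\})$. For hop counts, and for all polynomially bounded lengths, this is $O(\log\log N)$. If paths of length up to $(1+\varepsilon)W$ are acceptable, the ratio is $O(\log\log(1/\varepsilon))$ rather than $O(1/\varepsilon)$ (Theorem 4.2). Both bounds follow from a rounding theorem for length-bounded flows (Theorem 4.1). The hidden constants are large, and we have not optimized them.

Consider now lower bounds. For the hop count metric with unit capacities, no constant ratio is achievable unless P = NP. Moreover, no ratio $o(\log\log N/\log\log\log N)$ is achievable unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ (Theorem 3.1). Under this assumption, the approximability of the hop count case is thus determined up to a factor of $O(\log\log\log N)$.

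### Organization

Section 2 formulates the problem. Section 3 establishes its intractability. Section 4 presents the rounding theorem and the approximation algorithm. Section 5 lists open questions.

## 2. Model and Problem Formulation

A *network* is a directed graph $G(V,E)$ with $N$ nodes, $M$ links, a source $s$ and a target $t$. Each link $e$ has a length $w_e\in\mathbb Z^+$ and a capacity $c_e\in\mathbb Z^+$. The *hop count* metric is $w_e\equiv1$. The length of a path $p$ is denoted by $w(p)$, and its subpath from $u$ to $v$ by $p[u,v]$. Paths may repeat nodes, since removing cycles increases neither lengths nor loads. We write $\log x$ for $\max\{1,\log_2x\}$.

**Definition 2.1** A *path flow* $f$ assigns values $f(p)>0$ to finitely many $s$–$t$ paths. Its *value* is $|f|=\sum_pf(p)$. Its *load* $f_e$ is the total flow over link $e$, and its *network congestion factor* is $\max_ef_e/c_e$. A *family* of paths is a multiset of paths. Its load on $e$ is the number of times that its members traverse $e$.

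**Problem RKPR (Restricted K-Path Routing)** Given are a network, a demand $\gamma>0$ and positive integers $K$ and $W$. Among the path flows of value $\gamma$ that use at most $K$ paths, all of length at most $W$, find one with the smallest network congestion factor.

We assume that some $s$–$t$ path has length at most $W$, and denote the optimum by $\alpha^*$. The following observation underlies the 2-approximations of [1] and [2].

**Lemma 2.1** If an instance has a solution with network congestion factor $\alpha$, then there is a family of $K$ simple $s$–$t$ paths of length at most $W$ with loads at most $2\alpha Kc_e/\gamma$.

**Proof** Take $\lfloor2Kf(p)/\gamma\rfloor$ copies of each path $p$ of the solution and remove cycles. This gives at least $2K-K$ paths. ■

## 3. Intractability of Problem RKPR

**Theorem 3.1** Consider Problem RKPR with the hop count metric and unit capacities.

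a. It is NP-hard to approximate within any constant factor.

b. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, it has no polynomial-time algorithm with ratio $o(\log\log N/\log\log\log N)$.

The reduction uses lengths to simulate the priority flows of Shepherd and Vetta [9]. It builds up congestion by nesting links inside one another, in the spirit of the reduction of Chuzhoy and Naor for machine scheduling [10].

We use the following standard consequence of the PCP and parallel repetition theorems [11]–[13]. Given an integer $d\ge2$, a 3SAT formula of size $n$ can be transformed in time $n^{O(\log d)}$ into a *game*. The game consists of a regular bipartite graph on a vertex set $U$, a set $\Sigma$ of $d^{O(1)}$ *answers*, and a relation $\Pi_{uu'}\subseteq\Sigma^2$ for each edge $uu'$. If the formula is satisfiable, some assignment $U\to\Sigma$ satisfies all relations. Otherwise, every assignment satisfies less than a fraction $1/(2d^2)$ of them. (The usual biregular graph is made regular by replicating vertices.)

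### 3.1 The Construction

Let $d$ be at least a sufficiently large constant, and let $m=6d^{19}$. We construct graphs $H_0,\dots,H_d$ with the following features.

- $H_j$ has $K_j$ *sources*, each with one outgoing link, and a *sink* with $K_j$ incoming links.
- Each link has an integer *rank* in $[0,m^j)$. A path from a source to the sink is *legal* if none of its links has a higher rank than its first link.
- Some links, not incident to a source or to the sink, are *gates*. Each gate has a *list* of at most $j$ vectors from $\Sigma^{d-j}$. At least one gate has an empty list.

$H_0$ consists of two disjoint links of rank 0. One joins the source to the sink, and the other is a gate with an empty list. We obtain $H_{j+1}$ from $H_j$ in four steps.

**1. Groups.** A *unit* consists of one copy $H_j^u$ of $H_j$ for each $u\in U$. Let $M_j$ be the number of gates in a unit. A *group* consists of $M_j$ units, so it has $Q=M_j|U|K_j\ge M_j$ sources. Take groups $1,\dots,m$, so that $K_{j+1}=mQ$. In group $i$, raise all ranks by $(m-i)m^j$ and merge all sinks into a node $t_i$. Join $t_m$ to the new sink by $K_{j+1}$ parallel links of rank 0.

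**2. Conflicts.** Let $uu'$ be an edge of the game, and let $g,g'$ be gates of the copies $H_j^u,H_j^{u'}$ in one unit. The pair $\{g,g'\}$ is a *conflict* if there are no vectors $z,z'$ in their respective lists with $(z_1,z'_1)\in\Pi_{uu'}$. Every unit has a conflict, because of the empty lists.

For each group $i\ge2$, number its conflicts $1,\dots,r$, unit after unit, and create nodes $v_0=t_{i-1},v_1,\dots,v_r=t_i$. For each conflict $q$, each of its two gates $g$ and each $z\in\Sigma^{d-j-1}$, create $dK_{j+1}$ node-disjoint *new gates of $g$ with vector $z$*. For each such gate $(a,b)$, add *connectors* $(v_{q-1},a)$ and $(b,v_q)$ of rank $(m-i+1)m^j$.

**3. Nesting.** Replace each old gate $g$ by a path that traverses all new gates of $g$ in nonincreasing order of $q$, with an extra link before, between and after them. All links of this path have the rank of $g$. Its last link takes the place of $g$ as a gate.

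**4. Lists.** Delete the first coordinate of every vector in every old list. A new gate of $g$ with vector $z$ receives the resulting list of $g$, together with $z$.

The connectors of group $i$ are legal for the sources of earlier groups, but not for those of group $i$. Hence, a legal path from group $i$ begins with a legal path of its own copy of $H_j$. Whenever that path uses $g$, it traverses all new gates of $g$. It then visits $t_i,t_{i+1},\dots,t_m$.

### 3.2 Analysis

**Lemma 3.1** Suppose that the formula is satisfiable. For every $j$ and every $z\in\Sigma^{d-j}$, the graph $H_j$ has link-disjoint legal paths, one from each source, that use only gates whose lists contain $z$.

**Proof** The case $j=0$ is clear. Let $\sigma$ be a satisfying assignment of the game and let $z\in\Sigma^{d-j-1}$. In each copy $H_j^u$, take the paths for the vector $(\sigma(u),z)$. By the definition of a conflict, at least one gate of each conflict $q$ is unused. Send the paths of the earlier groups from $v_{q-1}$ to $v_q$ over distinct new gates of that gate with vector $z$. Finish over distinct links into the sink. Every gate in use has $z$ in its list. ■

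**Lemma 3.2** Suppose that the formula is unsatisfiable, and let $\beta=d^{2/d}$. Let $0\le j\le d$, and let $y\ge-9(d-j)$ be an integer. If a family of at least $\beta^yK_j$ legal paths in $H_j$ has all loads at most $d$, then some gate has load at least $(j+y-d/2)/10$.

**Proof** For $j=0$ there are at most $d=\beta^{d/2}$ paths. Thus $y\le d/2$, and the claim is trivial.

Consider such a family in $H_{j+1}$, with $y\ge-9(d-j-1)$. The *density* of a copy of $H_j$ is the number of paths that start in it, divided by $K_j$. If some copy has density at least $\beta^{y+1}$, the claim follows by induction. Otherwise, call a copy *sparse* if its density is below $\beta^{y-9}$. Since the average density is at least $\beta^y$, the fraction of sparse copies is at most $(\beta-1)/(\beta-\beta^{-9})$. This tends to $1/10$ as $d$ grows, so it is at most $1/8$. Therefore, at most a quarter of the copies are sparse in the first $m/2$ groups, and likewise in the last $m/2$ groups.

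Choose a unit, in a group $i>m/2$, in which at most a quarter of the copies are sparse. By induction, each non-sparse copy $H_j^u$ of this unit has a gate $g_u$ on which its own paths put a load of at least $L=(j+y-9-d/2)/10$. By regularity, at least half of the edges $uu'$ have two non-sparse ends. For one of these edges, $\{g_u,g_{u'}\}$ is a conflict. Otherwise, answering at $u$ with the first coordinate of a random vector from the list of $g_u$ would satisfy an expected fraction of at least $1/(2d^2)$ of the relations. Let $q$ be the number of this conflict.

The number of paths that start in the first $m/2$ groups is at least
$$\frac m2\cdot\frac34\cdot Q\beta^{-9d}=\frac94\,dQ .$$
All of them visit $v_0=t_{i-1}$. We claim that one of them visits $v_{q-1}$. For $q>1$, let $S$ consist of $v_0,\dots,v_{q-2}$, the nodes other than $t_i$ in the earlier units of group $i$, and the ends of the new gates of conflicts $1,\dots,q-1$. By the order chosen in step 3, a link that leaves $S$ is of one of three kinds:

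- a connector into $v_{q-1}$;
- one of at most $Q$ links from an earlier unit into $t_i$;
- the last link of one of the $M_j$ old gates of the chosen unit.

The last two kinds carry at most $2dQ$ paths, which proves the claim.

A path that visits $v_{q-1}$ continues over a connector and then over a new gate of $g_u$ or of $g_{u'}$. That gate has load at least $L+1=(j+1+y-d/2)/10$. ■

**Proof of Theorem 3.1** Let $\nu$ be the number of nodes of $H_d$, and set $W=\nu^{m^d+1}$. Give each link of rank $r$ the length $\nu^{r+1}$. Join a new node $s$ to each source by a link of length $W-\nu^{r+2}+1$, where $r$ is the rank of the link that leaves this source. Let $t$ be the sink. A simple $s$–$t$ path then has length at most $W$ iff its part in $H_d$ is legal. Subdivide all links into links of unit length and unit capacity, and set $\gamma=K=K_d$.

If the formula is satisfiable, then $\alpha^*\le1$ by Lemma 3.1. Otherwise, Lemma 2.1 gives $K_d$ legal paths with loads at most $2\alpha^*$. Lemma 3.2, with $j=d$ and $y=0$, then yields $\alpha^*\ge d/40$.

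The number $E_j$ of links of $H_j$ satisfies $E_{j+1}\le(m|U||\Sigma|^dE_j)^{O(1)}$, so $E_d\le n^{2^{O(d)}}$. Hence, $N$ and the time of the reduction are at most $n^{d^{O(d)}}$. Taking $d$ constant proves (a). Taking $d=\lfloor\log\log n/\log\log\log n\rfloor$ gives $N\le2^{\mathrm{polylog}\,n}$ and $d=\Omega(\log\log N/\log\log\log N)$, which proves (b). ■

**Remark 3.1** The construction also gives an unconditional integrality gap. Use a game with one edge, one answer and an empty relation, for which the proof of Lemma 3.2 applies. Send one unit from each source, spreading the flow evenly over the new gates of each conflict and over parallel links. Each of the $d$ stages adds at most $1/d$ to the load of a gate. We obtain a path flow of value $K$, with lengths at most $W$ and loads at most 1. Yet every family of $\Omega(K)$ paths of length at most $W$ has a load of $\Omega(d)$, as is seen by repeating its paths $O(1)$ times. Here $d=\Omega(\log\log W/\log\log\log W)$.

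## 4. Solution of Problem RKPR

The solution rests on the following theorem, which is proved in Sections 4.1–4.5.

**Theorem 4.1** Given are a path flow $f$ of value $k\ge1$ whose paths have length at most $W$, and $\varepsilon\in(0,1]$. There is a family of $\Omega(k)$ paths from $s$ to $t$, each shorter than $(1+\varepsilon)W$, that uses only links with $f_e>0$ and has loads
$$O\big(f_e+\min\{\log k,\ \log\log(1/\varepsilon)\}\big).$$
It can be found deterministically in time polynomial in the input size, $k$ and $\log(1/\varepsilon)$.

For $\varepsilon=1/W$ the paths have length at most $W$. By Remark 3.1, the term $\log\log(1/\varepsilon)$ is optimal up to a factor of $O(\log\log\log(1/\varepsilon))$.

We first explain the main idea. Rounding by a minimum cost flow preserves only the average length of the paths. However, if the paths of $f$ follow a common node potential up to a total error of $\lambda$, then many rounded paths are too long by only $O(\lambda)$. A stretch that saves much more than $\lambda$ can pay for this error. We extract such stretches, termed *cores*, at $D=O(\log(1/\varepsilon))$ scales $\lambda$, so that they rarely overlap. Connecting the cores of each scale separately to $s$ and $t$ could add $D$ to a load. We reduce this to $O(\log D)$ by letting paths with large savings travel over the connections of finer scales.

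### 4.1 Strands and Potentials

Make the paths of $f$ simple and divide them into copies of value at most 1, termed *strands*. Delete all unused links. Extend each strand $p$ by its own link, of length $W-w(p)\ge0$, to a new target, which we again call $t$. All strands now have length exactly $W$, and it suffices to prove the theorem in this network. For a set $R$ of strands, $|R|$ denotes its total value, termed its *mass*, and $R_e$ denotes its load on $e$.

**Definition 4.1** A *potential* is a function $\pi:V\to\mathbb R$ with $\pi(s)=0$ and $\pi(t)=W$. For $e=(u,v)$, let $w^\pi_e=w_e+\pi(u)-\pi(v)$. The *excess* of $e$ is $\mathrm{ex}_\pi(e)=\max\{0,w_e^\pi\}$, and the excess of a path is the sum over its links. We say that $\pi$ is *$\lambda$-tight for $R$* if every strand of $R$ has excess at most $\lambda$.

The values $w_e^\pi$ sum to zero along a strand. Hence, if $\pi$ is $\lambda$-tight for $R$, every node $v$ and link $e$ of a strand $p\in R$ satisfy
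$$|w(p[s,v])-\pi(v)|\le\lambda,\qquad|w_e^\pi|\le\lambda.\tag{1}$$

The first lemma is the standard averaging argument.

**Lemma 4.1** In a network with nonnegative link costs, let $g$ be a source–target link flow of cost at most $C|g|$, where $C>0$. One can find a family of at least $|g|/2$ source–target paths, each of cost less than $2C$, with loads at most $\lceil g_e\rceil$.

**Proof** Maximize $2C|g'|-\mathrm{cost}(g')$ over the flows with $0\le g'_e\le\lceil g_e\rceil$. There is an integral optimum, and its objective is at least $C|g|$. In its decomposition into unit paths and cycles, only paths of cost below $2C$ contribute positively, and each contributes at most $2C$. ■

The second lemma states that strands which prevent a tighter potential give rise to short paths.

**Lemma 4.2** Given $R$ and $\lambda'>0$, one can find a set $X'\subseteq R$, a potential $\pi'$ that is $\lambda'$-tight for $R\setminus X'$, and a family $Y$ of $s$–$t$ paths shorter than $W$ with loads at most $\lceil R_e\rceil$, such that $\sum_{q\in Y}(W-w(q))\ge\lambda'|X'|$.

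**Proof** Let $\pi'$ minimize $\sum_{p\in R}f(p)\max\{0,\mathrm{ex}_\pi(p)-\lambda'\}$ over all potentials $\pi$. This is a linear program. Let $X'$ consist of the strands with $\mathrm{ex}_{\pi'}(p)>\lambda'$. By duality and complementary slackness, there are values $0\le g(p)\le f(p)$ on $R$, with $g=f$ on $X'$, such that $\min_\pi\sum_pg(p)(\mathrm{ex}_\pi(p)-\lambda')$ equals the optimum, which is nonnegative. Since $w^\pi$ sums to zero along each strand,
$$\min_\pi\sum_eg_e\max\{0,-w^\pi_e\}=\min_\pi\sum_pg(p)\,\mathrm{ex}_\pi(p)\ge\lambda'|X'|.$$
By minimum cost flow duality, the left side is the maximum of $W|g'|-\sum_ew_eg'_e$ over the $s$–$t$ link flows with $0\le g'_e\le g_e$. Raise these bounds to $\lceil R_e\rceil$ and take an integral optimum. Decompose it into unit paths and cycles, and keep the paths shorter than $W$. ■

The third lemma states that connecting a few nodes to $s$ obstructs only a few strands. Fix $R$ and a potential $\pi$ that is $\lambda$-tight for $R$. For a multiset $S$ of nodes, let $\kappa(S)$ be the least total excess of a family of paths, one from $s$ to each member of $S$, with loads at most $\lceil R_e\rceil$. Set $\kappa(S)=\infty$ if there is no such family. A node $v$ is *open for $S$* if $\kappa(S+v)\le\kappa(S)+2\lambda$. The multiset $S$ is *admissible* if it is built from $\emptyset$ by successively adding open nodes. In that case $\kappa(S)\le2\lambda|S|$.

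**Lemma 4.3** Let $S$ be admissible.

a. A node that is open for $S$ is open for every $S_0\subseteq S$. Consequently, every $S_0\subseteq S$ is admissible.

b. The strands of $R$ that visit a node which is not open for $S$ have mass at most $2|S|$.

**Proof** (a) This is the classical substitutes property of flows [14]. Let $g$ and $g_0$ be optimal integral flows for $S+v$ and $S_0$. A conformal decomposition of $g-g_0$ contains a unit path $z$ from $s$ to $v$. Both $g_0+z$ and $g-z$ lie between $g_0$ and $g$ on every link. Hence, $\kappa(S_0+v)+\kappa(S)\le\kappa(S_0)+\kappa(S+v)$, which gives the first claim. For the second, add the members of $S_0$ in the order used for $S$.

(b) Let $g$ be an optimal integral flow for $S$. The difference $\kappa(S+v)-\kappa(S)\ge0$ is the distance from $s$ to $v$ in the residual network of $g$. Let $\rho(v)$ be the minimum of this distance and $2\lambda$, and let $\Delta_e=\rho(v)-\rho(u)$ for $e=(u,v)$. Then $\Delta_e\le\mathrm{ex}_\pi(e)$ if $g_e<\lceil R_e\rceil$, and $\Delta_e\ge0$ if $g_e>0$.

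Along a strand that visits a non-open node, $\rho$ climbs from 0 to $2\lambda$, and the unsaturated links account for at most $\lambda$ of this. So the values $\Delta_e$ on its saturated links sum to at least $\lambda$. Thus, $\lambda$ times the mass of these strands is at most
$$\sum_{e\text{ saturated}}R_e\Delta_e\le\sum_eg_e\Delta_e=\sum_{v\in S}\rho(v)\le2\lambda|S|.\qquad■$$

By reversing the links, the same definitions and lemma apply to a multiset $S'$ of nodes that are to be connected to $t$.

### 4.2 Procedure Split

In this subsection, $\pi$ is $\lambda$-tight for $R$, and $\theta=1000\lambda$.

**Definition 4.2** A *route* is an $s$–$t$ path divided into a *lead-in* $A$, a *body* $B$ and a *lead-out* $Z$, any of which may be empty, together with numbers $a$ and $b$ such that:

- $A$ has length at most $a$, and so does every path that follows a strand of $R$ from $s$ to a node of $A$ and then the rest of $A$;
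- $Z$ has length at most $W-b$, and so does every path that follows $Z$ to one of its nodes and then a strand of $R$ to $t$.

The *gain* of the route is $b-a-w(B)$. The route is *plain* if $A$ and $Z$ are empty, $a=0$ and $b=W$.

The length of a route is at most $W$ minus its gain. A route remains a route if $R$ shrinks or if $b$ is decreased. By (1), for any lead-in $A$ that ends at $u$ and any lead-out $Z$ that starts at $v$, we may take
$$a=\pi(u)+\mathrm{ex}_\pi(A)+\lambda,\qquad b=\pi(v)-\mathrm{ex}_\pi(Z)-\lambda.\tag{2}$$

**Definition 4.3** A *system at scale $\lambda$* is a family of routes with nonempty bodies and positive gains, in which every route that is not plain has gain at least $100\theta$. In addition, the bodies have loads at most $\lceil f_e\rceil$, and the same holds for the lead-ins and for the lead-outs.

**Definition 4.4** A *core at scale $\lambda$* is a path $C$ together with *entries* of total value 1 and *exits* of total value 1. An entry is a prefix of a strand that ends on $C$, and an exit is a suffix of a strand that starts on $C$. Each has at most the value of its strand. The empty paths at $s$ and at $t$ are also allowed as an entry and an exit, and require no strand. Every entry must end no later on $C$ than every exit starts. Finally, any entry and any exit, joined along $C$, must form a path of length at most $W-\theta/2$.

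**Lemma 4.4** Given is a system at scale $\lambda$ with total gain $\Gamma>0$ and largest gain $\Gamma_{\max}$. In polynomial time, using only links of the system and of $R$, one can obtain one of two outcomes.

**(A)** A system at scale $\lambda/200$ with total gain at least $\Gamma/100$ and all gains at most $100\theta$.

**(B)** A batch of $n\ge\Gamma/(5\Gamma_{\max})$ cores at scale $\lambda$, whose paths have loads at most $5\lceil f_e\rceil$, and a set $X\subseteq R$ with $|X|\le21n$. The nonempty entries and exits come from distinct strands of $X$, and no strand of $R\setminus X$ shares a link with the path of a core.

**Proof** The routes of gain below $100\theta$ are plain. If their total gain is at least $\Gamma/2$, they form outcome (A). Otherwise, discard them. The remaining routes have total gain $\Gamma'\ge\Gamma/2$, and there are at most $\Gamma'/(100\theta)$ of them.

Consider a route whose body has the nodes $v_0,\dots,v_r$. Its *points* are, in order, a symbol *start*, the nodes $v_0,\dots,v_r$ and a symbol *end*. Their *heights* are $a$ for start, $\pi(v_i)-w(B[v_0,v_i])$ for $v_i$, and $b-w(B)$ for end. A *piece* is an interval of points. Its *rise* is the height of its last point minus that of its first.

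We maintain a collection of pieces of rise at least $\theta$. Initially each route is one piece, whose rise is its gain. The first points that are nodes form a multiset $S$, to be reached from $s$. The last points that are nodes form a multiset $S'$, to be connected to $t$. Both start empty and remain admissible. A node is *open* if it is open for both. The procedure works in rounds, where round $i$ is as follows.

1. While some piece has an open inner point that divides it into two pieces of rise at least $\theta$, divide it there, and add the node to $S$ and $S'$. Let $\mathcal P_i$ be the resulting collection and $n_i$ its size.
2. Consider in turn each piece of rise at least $3\theta$. Mark its two endpoints and its currently open inner points. Select two consecutive marked points $u,v$ such that the rise of $[u,v]$ is at least the rise of the piece minus $2\theta$. Add $u$ to $S$ if it is an inner point, and add $v$ to $S'$ if it is an inner point.
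3. Keep only the selected intervals as pieces, and remove all other members from $S$ and $S'$.

The selection in step 2 is possible. By Lemma 4.3(a), a point that is open during step 2 was open at the end of step 1. Hence, every marked point is either *low*, with height below that of the first point plus $\theta$, or *high*, with height above that of the last point minus $\theta$. The first point is low and the last is high, so some low point is followed by a high one. Step 3 preserves admissibility, again by Lemma 4.3(a).

We need three facts.

*(i) In a round, the total rise on a route decreases by at most $3\theta$ for each of its pieces in $\mathcal P_i$.* This is immediate from steps 1–3.

*(ii) The strands of $R$ that use a link of a piece of $\mathcal P_{i+1}$ have mass at most $8n_i$.* At the end of step 2 we have $|S|,|S'|\le2n_i$, and no inner point of a selected interval is open. By Lemma 4.3(b), the strands that visit such points have mass at most $8n_i$. A link of a selected interval is incident to an inner point, unless it is the entire interval. In the latter case $w_e^\pi\le-\theta$, so by (1) no strand of $R$ uses it.

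*(iii) At least $0.99n_i$ pieces of $\mathcal P_i$, termed good, yield routes of gain at least $\theta/2$.* Take optimal path families for $S$ and $S'$ as they stand after step 1, and use them as new lead-ins and lead-outs, with the numbers (2). A piece that contains start keeps the old lead-in and $a$, and a piece that contains end keeps the old lead-out and $b$. The gain of the resulting route is at least the rise of the piece, minus $2\lambda$, minus the excess of its new parts. These excesses sum to at most $4\lambda n_i$, so they exceed $400\lambda$ for at most $n_i/100$ pieces.

Suppose that $n_1\ge\Gamma'/(12\theta)$. At most $2\Gamma'/(100\theta)\le0.24n_1$ pieces contain start or end. Hence, at least $0.75n_1$ good pieces have a new lead-in and a new lead-out. Their bodies are nonempty, as their rises are positive. Decrease the gains of their routes to $\theta/2$, which is the gain required at scale $\lambda/200$. The total gain is at least $\Gamma/64$, and we have outcome (A).

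Suppose now that $n_1<\Gamma'/(12\theta)$. Continue until the first $i\ge2$ with $n_i\ge n_{i-1}/2$. In each round $i$ that is reached, $n_1+\dots+n_{i-1}\le2n_1$. By (i), the routes with no piece in $\mathcal P_i$ had total gain at most $6\theta n_1<\Gamma'/2$. Therefore, $n_i\ge\Gamma/(4\Gamma_{\max})>0$. The counts cannot halve indefinitely, so the process stops.

Take the routes of the $n\ge0.99n_i$ good pieces of the final $\mathcal P_i$. Let $X$ initially consist of the strands of $R$ that use a link of their bodies. By (ii), $|X|\le8n_{i-1}\le16n_i$.

We turn these routes into cores, one at a time. Scan the links of the lead-in backwards. At each link, move the strands of $R\setminus X$ that use it into $X$, one by one. Stop as soon as the mass moved during this scan is at least 1, at which time it is less than 2.

If the scan stops at link $e$, the core begins at the last node of $e$. Each moved strand gives an entry, namely its prefix up to and including the link at which it was moved. Scale the values down to a total of 1. If the scan does not stop, the core begins at $s$, with the empty entry. Treat the lead-out symmetrically.

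Every strand of $R$ that uses a link of a core is now in $X$, and $|X|\le16n_i+4n\le21n$. The length condition of Definition 4.4 follows from Definition 4.2 and (iii). The cores consist of parts of the bodies, of the old and new lead-ins, and of the old and new lead-outs. Their loads are thus at most $5\lceil f_e\rceil$, and we have outcome (B).

The number of points is $O(\sum_e\lceil f_e\rceil)$, and openness is tested by minimum cost flows. Hence, the procedure is polynomial. ■

### 4.3 Algorithm Cores

Let $\lambda_\ell=W/200^\ell$ and $\theta_\ell=1000\lambda_\ell$. Let $D=O(\log(1/\varepsilon))$ be the least integer with $\lambda_D\le\varepsilon W/2$.

The algorithm maintains a shrinking set $R$ of strands. Level $\ell$ starts with a set $R=R_\ell$, a potential $\pi_\ell$ that is $\lambda_\ell$-tight for $R_\ell$, and a system $\mathcal L_\ell$ at scale $\lambda_\ell$. Initially, $R_0$ contains all strands, $\pi_0$ is zero except at $t$, and $\mathcal L_0$ is empty. On an empty system, Procedure Split is taken to return the empty system as outcome (A).

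> **Algorithm Cores.** For $\ell=0,\dots,D-1$:
>
> 1. Apply Procedure Split to $\mathcal L_\ell$, with $\pi_\ell$ and $\lambda_\ell$. On outcome (A), let $\mathcal L'$ be the result. On outcome (B), record the cores, delete $X$ from $R$, and let $\mathcal L'$ be empty.
> 2. Apply Lemma 4.2 to $R$ with $\lambda'=\lambda_{\ell+1}$, obtaining $X'$, $\pi'$ and $Y$. Apply Procedure Split, with $\pi_\ell$ and $\lambda_\ell$, to $Y$ viewed as a system of plain routes. On outcome (B), record the cores, delete $X$ from $R$, and repeat step 2. On outcome (A), let $\mathcal L''$ be the result.
> 3. Delete $X'$ from $R$ and set $\pi_{\ell+1}=\pi'$. Let $\mathcal L_{\ell+1}$ be whichever of $\mathcal L',\mathcal L''$ has the larger total gain.
>
> Halt early if at least $k$ cores have been recorded.

Each repetition of step 2 records a core, so the algorithm is polynomial.

**Lemma 4.5** The paths of all recorded cores have loads at most $10\lceil f_e\rceil$. Moreover, either $\Omega(k)$ cores are recorded, or $\mathcal L_D$ has $\Omega(k)$ routes, or $|R_D|=\Omega(k)$.

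**Proof** After the first batch that uses a link $e$, no strand of $R$ uses $e$. From then on, $e$ is avoided by every family $Y$ and by everything derived from it. A later batch can therefore use $e$ only if it descends, through applications of step 1, from the system $\mathcal L'$ held at that time. This line of descent ends at its first batch. Thus, at most two batches use $e$.

For the second claim, assume that the algorithm does not halt early. Let $n_\ell$ be the number of cores recorded at level $\ell$, and let $n=\sum_\ell n_\ell$. Let $\mu_\ell$ be the total gain of $\mathcal L_\ell$ divided by $\theta_\ell$. Every gain in $\mathcal L_\ell$ is at most $20000\,\theta_\ell$. Hence, step 1 gives either $\mu_{\ell+1}\ge2\mu_\ell$ or $n_\ell\ge\mu_\ell/10^5$. In both cases $\mu_\ell\le\mu_{\ell+1}/2+10^5n_\ell$, and summing yields
$$\sum_{\ell\le D}\mu_\ell\le2\mu_D+2\cdot10^5n.$$
In step 3, the total gain of $\mathcal L''$ is at least $\lambda_{\ell+1}|X'|/100$, so $|X'|\le10^5\mu_{\ell+1}$. All other deletions have total mass at most $21n$. Therefore, $k\le|R_D|+O(n+\mu_D)$. Finally, $\mathcal L_D$ has at least $\mu_D/20000$ routes. ■

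### 4.4 Reducing the Number of Scales on a Link

Fix an integer $T\ge1$, and call $0,\dots,2^T-1$ *labels*. For $x>0$, let $h(x)$ be the exponent of the largest power of 2 that divides $x$, and let $h(0)=T$. The *parent* of $x>0$ is $x-2^{h(x)}$, as in Fenwick's tree [15]. The children of $y$ are the labels $y+2^i$ with $0\le i<h(y)$, and its subtree is the interval $[y,y+2^{h(y)})$. The *chain* of a label consists of the label and its ancestors. The values of $h$ on a chain are distinct.

Given are simple paths $p$ with values $\varphi(p)$ of total $n$, each with an initial label $x_p$. A *labeling* assigns to every path $p$ and link $e\in p$ a probability distribution $P_{p,e}$ on the chain of $x_p$. Let $P^-_{p,e}$ be the distribution on the preceding link of $p$, or the point mass at $x_p$ if $e$ is the first link. We require that labels only decrease along a path:
$$P_{p,e}[\ge x]\le P^-_{p,e}[\ge x]\quad\text{for all }x.\tag{3}$$
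The *loss* at $e$ is
$$\delta_e=\max_x\sum_{p\ni e}\varphi(p)\big(P^-_{p,e}[\ge x]-P_{p,e}[\ge x]\big).$$

**Lemma 4.6** In time polynomial in the input size and $2^T$, one can find a labeling with $\sum_e\delta_e\le n/4$ in which, on each link, at most $16T+1$ labels have positive probability.

**Proof** The paths may visit common links in different orders, so the links cannot simply be processed one after another. We first prove existence by a fixed point argument, and then round a linear program.

*Existence.* Regard each link $e$ as a player who chooses $(P_{p,e})_{p\ni e}$, subject to (3), so as to maximize $G_e-8T\delta_e$, where
$$G_e=\sum_{p\ni e}\varphi(p)\big(\mathbb E_{P_{p,e}}h-\mathbb E_{P^-_{p,e}}h\big).$$
The objective is continuous, and it is concave in the player's own choice. The feasible set is a nonempty polytope. It depends continuously on the other players' choices, since a feasible choice can be adjusted by taking the pointwise minimum of the two sides of (3). By Berge's maximum theorem and Kakutani's fixed point theorem (see [16]), there is a labeling in which every choice is optimal.

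Choosing $P_{p,e}=P^-_{p,e}$ gives objective 0, so $8T\delta_e\le G_e$. The sum of the $G_e$ telescopes along the paths and is at most $Tn$. Hence, $\sum_e\delta_e\le n/8$.

Let $F_e$ be the union of the chains of the labels that have positive probability on $e$. We claim that $|F_e|\le8T+1$. For each $y\in F_e$ with a child in $F_e$, let $y^+$ be its smallest such child. Then $y^+$ is the successor of $y$ in $F_e$. Indeed, a label of $F_e$ strictly between them would lie in the subtree of a smaller child of $y$. Moreover, $y$ has at most $h(y)-h(y^+)$ children in $F_e$.

For every such $y$, in decreasing order, move a small value $\eta$ from label $y^+$ to label $y$ on link $e$. This is possible because $y^+$ either has positive probability or has just received $\eta$. The change preserves (3). The intervals $(y,y^+]$ are disjoint, so $\delta_e$ grows by at most $\eta$. On the other hand, $G_e$ grows by
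$$\eta\sum_y\big(h(y)-h(y^+)\big)\ge\eta\,(|F_e|-1).$$
The claim follows from optimality.

*Computation.* Consider the linear program whose variables are a labeling, upper bounds on its losses, and numbers $z_{e,x}\ge0$. Its constraints are (3), a total loss of at most $n/8$, and
$$\sum_xz_{e,x}\le8T+1,\qquad z_{e,x}\ge P_{p,e}[\ge x]\quad\text{for all }p\ni e\text{ and }x\text{ in the chain of }x_p.$$
It is feasible, as we may take the labeling above and let $z_{e,\cdot}$ be the indicator of $F_e$.

We find a solution and filter it, in the manner of [17]. Replace every tail probability $P_{p,e}[\ge x]$ by $\max\{0,2P_{p,e}[\ge x]-1\}$. This map is monotone, is 2-Lipschitz, and fixes 0 and 1. It therefore gives a labeling whose losses are at most doubled. A label $x$ that now has positive probability on $e$ satisfies $z_{e,x}>1/2$, and there are fewer than $16T+2$ such labels. ■

### 4.5 Connecting the Cores

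**Lemma 4.7** Given are $n_0$ recorded cores that come from $J$ distinct levels. One can find a family of at least $n_0/8$ paths from $s$ to $t$, of length at most $W$, with loads $O(f_e+\log J)$.

**Proof** *Labels.* Take the least $T$ with $2^{T-1}\ge J$. For an offset $o\in\{0,\dots,2^{T-1}-1\}$, give the $J$ levels, in increasing order, the labels $o+1,\dots,o+J$. Write $\lambda^x,\pi^x,R^x$ for the $\lambda_\ell,\pi_\ell,R_\ell$ of the level with label $x$. Then $R^{x+1}\subseteq R^x$ and $\lambda^{x+1}\le\lambda^x/200$.

For a uniformly random offset, the label $x$ of a fixed level satisfies $\mathbb E(h(x)+1)^2\le\sum_{i\ge0}(2i+1)2^{-i}=6$. Thus, for a core with label $y$, the sum $\sum_{x=y}^{o+J}\lambda^x(h(x)+1)^2$ has expectation below $7\lambda^y$. By Markov's inequality, for some offset at least half of the cores satisfy
$$\lambda^x(h(x)+1)^2\le14\lambda^y\qquad\text{for }y\le x\le o+J.\tag{4}$$
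Find this offset by enumeration, and keep these $n\ge n_0/2$ cores.

*The exit network.* This network has a node $(v,x)$ for every node $v$ and label $x$, and a copy $(e,x)$ of every link $e$ within each label $x$. It also has *upward links* from $(v,x)$ to $(v,x+1)$. Apply Lemma 4.6 to the exits, each starting with the label of its core. For an exit $p$ that starts at $v$, place a supply of $\varphi(p)$ at $(v,x_p)$, and place a flow of $\varphi(p)P_{p,e}[x]$ on $(e,x)$ for all $e\in p$ and all $x$.

Consider a link $e$ that leaves a node $v$. The exits that use $e$ arrive at the copies of $v$ according to $\sum_p\varphi(p)P^-_{p,e}$, and depart according to $\sum_p\varphi(p)P_{p,e}$. Set aside the $\delta_e$ arriving units with the largest labels and the $\delta_e$ departing units with the smallest labels. By the definition of $\delta_e$, the remaining arrivals can be matched with the remaining departures so that no label decreases. Send the matched flow over upward links.

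Flow is now conserved, except that at most $n/4$ units vanish and equally many appear. By flow decomposition, a subflow carries at least $3n/4$ units of the supply to the copies of $t$. This subflow uses only labels in $[o+1,o+J]$. It uses the upward link into $(v,x+1)$ only if $v$ lies on an exit whose initial label is at least $x+1$, and hence on a strand of $R^{x+1}$. In that case, (1) gives
$$|\pi^x(v)-\pi^{x+1}(v)|\le2\lambda^x.\tag{5}$$

For $x\in[o+1,o+J]$, give $(e,x)$ the cost
$$\frac{\mathrm{ex}_{\pi^x}(e)}{\lambda^x(h(x)+1)^2},$$
and give the upward links cost 0. An exit $p$ has $\mathrm{ex}_{\pi^x}(p)\le\lambda^x$ for every such $x\le x_p$. It uses only the chain of $x_p$, so it contributes at most $\varphi(p)\sum_{i\ge1}i^{-2}\le2\varphi(p)$. The cost of the subflow is thus at most $2n$.

*Rounding.* Construct an *entry network* in the same way, with all directions reversed. Join the two networks by one link of cost 0 per core. This link is reached from the nodes at which the entries of the core end, and it leads to the nodes at which its exits start. Merge the copies of $s$ in the entry network into a source, and the copies of $t$ in the exit network into a target.

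Each core receives at most one unit from the entry network and delivers at most one unit to the exit network, and both totals are at least $3n/4$. Keeping the smaller amount at each core gives a flow of value at least $n/2$ and cost at most $4n$. Lemma 4.1, with $C=8$, yields at least $n/4$ paths of cost below 16, which use each core at most once. Map them back to the original network, using for each core its part between the chosen entry and exit.

*Loads.* Each strand supplies at most one entry or exit, so the copies of $e$ carry at most $f_e$ in total. At most $32T+2$ of these copies carry flow. Together with Lemma 4.5, the load on $e$ is at most $f_e+32T+2+10\lceil f_e\rceil$.

*Lengths.* Consider a path whose core has label $y$. Suppose that it leaves the core at the first node $v$ of an exit $p$, and that its part in the exit network has cost $c$. By (4), the excesses of the links of this part, each measured with the potential of its label, sum to at most $14c\lambda^y$. The labels only increase, so by (5) the changes of potential sum to at most $3\lambda^y$. The length of this part is therefore at most
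$$W-\pi^y(v)+(3+14c)\lambda^y\le w(p)+(4+14c)\lambda^y,$$
where the inequality follows from (1). The same bound holds on the entry side. By Definition 4.4, the whole path has length at most
$$W-500\lambda^y+(8+14\cdot16)\lambda^y<W.\qquad■$$

**Proof of Theorem 4.1** Run Algorithm Cores and consider the three cases of Lemma 4.5.

- If $\Omega(k)$ cores are recorded, keep $\lceil k\rceil$ of them, or all if there are fewer. Apply Lemma 4.7, with $J\le\min\{\lceil k\rceil,D\}$.
- If $\mathcal L_D$ has $\Omega(k)$ routes, return them. They are shorter than $W$ and have loads at most $3\lceil f_e\rceil$.
- If $|R_D|=\Omega(k)$, apply Lemma 4.1 to $R_D$, with the costs $\mathrm{ex}_{\pi_D}$ and $C=\lambda_D$. The resulting paths have loads at most $\lceil f_e\rceil$ and are shorter than $W+2\lambda_D\le(1+\varepsilon)W$. ■

### 4.6 Approximation Algorithm for Problem RKPR

**Theorem 4.2** Given are an instance of Problem RKPR and $\varepsilon\in(0,1]$. In deterministic time polynomial in the input size and $\log(1/\varepsilon)$, one can route the demand over at most $K$ paths, each shorter than $(1+\varepsilon)W$, with network congestion factor
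$$O\big(\min\{\log K,\ \log\log(1/\varepsilon)\}\big)\cdot\alpha^*.$$
In particular, Problem RKPR has a polynomial-time $O(\min\{\log K,\log\log W\})$-approximation that violates neither restriction. For link lengths polynomial in $N$, the ratio is $O(\log\log N)$.

**Proof** The maximum fractional flow over paths of length at most $W$, subject to given capacities, has a fully polynomial approximation scheme that keeps the length bound exactly, for arbitrary link lengths [8], [18]. We use it to obtain path flows of at least half the maximum value.

Suppose that $K\ge M$. Compute such a flow for the capacities $c_e$. Re-optimize over its paths and take a basic optimal solution, which uses at most $M$ paths. Scaling it to value $\gamma$ gives a 2-approximation.

Suppose that $K<M$. As in [1], we search over the candidates $\beta\in\{i/c_e:e\in E,\ 1\le i\le K\}$. For each candidate, compute a flow for the capacities $\lfloor\beta c_e\rfloor$. Select the smallest $\beta$ for which the computed value is at least $K/2$. The largest ratio of load to capacity in the family of Lemma 2.1 is a candidate, and it passes this test. Hence, $\beta\le2\alpha^*K/\gamma$.

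Scale the selected flow to value $K$, so that $f_e\le2\beta c_e$, and apply Theorem 4.1. Let $\Lambda=\min\{\log K,\log\log(1/\varepsilon)\}$. Every link in use has $\beta c_e\ge1$, so its load is $O(\Lambda\beta c_e)$. Keep $K$ of the $\Omega(K)$ resulting paths, or all if there are fewer, and divide the demand equally among them. The network congestion factor is $O(\Lambda\beta\gamma/K)=O(\Lambda\alpha^*)$.

For $\varepsilon=1/W$ the paths are shorter than $W+1$, and hence have length at most $W$. Finally, we may assume that $W\le N\max_ew_e$, which gives the last claim. ■

## 5. Future Research

**The exact threshold.** For hop counts, a factor of $\log\log\log N$ separates the two bounds. It arises because each stage of the reduction uses $d^{O(1)}$ groups, whereas the labels of Section 4.4 are binary. We do not know which bound is tight.

**Undirected networks.** The reduction of Section 3 relies on the directions of the links. Our results leave open whether undirected networks admit a constant ratio.

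**Practical schemes.** The algorithm solves many linear programs and has large constants. A simple combinatorial or distributed algorithm with the same guarantee would be of interest.

## References

[1] R. Banner and A. Orda, "Multipath Routing Algorithms for Congestion Minimization", IEEE/ACM Transactions on Networking, vol. 15, 2007.

[2] G. Baier, E. Köhler and M. Skutella, "The k-Splittable Flow Problem", Algorithmica, vol. 42, pages 231–248, 2005.

[3] M. Martens and M. Skutella, "Length-Bounded and Dynamic k-Splittable Flows", Operations Research Proceedings 2005, Springer, 2006.

[4] P. Raghavan and C. D. Thompson, "Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs", Combinatorica, vol. 7, 1987.

[5] T. Leighton, C.-J. Lu, S. Rao and A. Srinivasan, "New Algorithmic Aspects of the Local Lemma with Applications to Routing and Partitioning", SIAM Journal on Computing, vol. 31, 2001.

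[6] J. Chuzhoy, V. Guruswami, S. Khanna and K. Talwar, "Hardness of Routing with Congestion in Directed Graphs", In Proceedings of STOC, 2007.

[7] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd and M. Yannakakis, "Near-Optimal Hardness Results and Approximation Algorithms for Edge-Disjoint Paths and Related Problems", Journal of Computer and System Sciences, vol. 67, 2003.

[8] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling and M. Skutella, "Length-Bounded Cuts and Flows", ACM Transactions on Algorithms, vol. 7, 2010.

[9] F. B. Shepherd and A. Vetta, "The Inapproximability of Maximum Single-Sink Unsplittable, Priority and Confluent Flow Problems", arXiv:1504.00627, 2015.

[10] J. Chuzhoy and J. Naor, "New Hardness Results for Congestion Minimization and Machine Scheduling", Journal of the ACM, vol. 53, 2006.

[11] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems", Journal of the ACM, vol. 45, 1998.

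[12] R. Raz, "A Parallel Repetition Theorem", SIAM Journal on Computing, vol. 27, 1998.

[13] U. Feige, "A Threshold of ln n for Approximating Set Cover", Journal of the ACM, vol. 45, 1998.

[14] D. Gale and T. Politof, "Substitutes and Complements in Network Flow Problems", Discrete Applied Mathematics, vol. 3, 1981.

[15] P. M. Fenwick, "A New Data Structure for Cumulative Frequency Tables", Software: Practice and Experience, vol. 24, 1994.

[16] G. Debreu, "A Social Equilibrium Existence Theorem", Proceedings of the National Academy of Sciences, vol. 38, 1952.

[17] J.-H. Lin and J. S. Vitter, "ε-Approximations with Minimum Packing Constraint Violation", In Proceedings of STOC, 1992.

[18] K. Altmanová, P. Kolman and J. Voborník, "On Polynomial-Time Combinatorial Algorithms for Maximum L-Bounded Flow", Journal of Graph Algorithms and Applications, vol. 24, pages 303–322, 2020.
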